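\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathbb{E}_{\chi}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Div}{Div}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{Relative error bounds and a sharp threshold for spectral clustering
under non-isotropic Gaussian mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample from a two-component Gaussian mixture with two arbitrary covariance
matrices is split according to the sign of the first principal component score.
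We approximate the misclustering probability in each class by a normal tail and
bound the relative error, non-asymptotically and uniformly in the dimension.
The result holds above a spectral threshold, below which one of the classes is
asymptotically cut in half. As a corollary, we obtain a Poisson approximation for
the number of errors and a necessary and sufficient condition for consistency.
\end{abstract}

\noindent\textbf{MSC2020:} 62H30, 62H25, 60B20.\\
\textbf{Keywords:} clustering, misclustering probability, moderate deviations,
phase transition.

\section{Introduction}

The simplest spectral method for two clusters projects $m$ observations in
$\mathbb R^n$ onto the first principal direction and reads off the signs. It needs
neither an initial partition nor a covariance estimate. Its accuracy, however,
depends on both within-class covariance matrices, which shift the principal
direction and also govern its sampling error.

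Much of the literature concerns the exponent of the error at a diverging
signal-to-noise ratio. \citet{lzz21} obtained the optimal exponent for isotropic
mixtures, and \citet{zz24} proved exponential bounds for sub-Gaussian mixtures.
\citet{n22} and \citet{afw22} reached the isotropic threshold for exact recovery
with methods that delete the diagonal of the Gram matrix. For unequal covariance
matrices with comparable eigenvalues, \citet{hg25} proved bounds of the form
$\exp\{-(1+o(1))\mathrm{SNR}^2/2\}$ for a refinement of the diagonal-deleted
method, together with minimax lower bounds. Finer results are available when $n$
is at most of order $m$. For $n\asymp m$, \citet{cb16} computed class-wise means
and variances of eigenvector entries of kernel matrices, and \citet{lcc24} found
the limiting error of the sign rule under isotropic noise. Also under isotropic
noise, \citet{xh26} proved a Poisson limit for the number of errors of an
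iterative estimator. Our starting point is \citet{kgt26}, who studied the sign
rule under two arbitrary covariance matrices and bounded the absolute difference
between its misclustering probability and a normal tail. They need a
signal-to-noise ratio of order at least $\max\{n/\sqrt m,n^{1/3}\}$.

These results do not determine a small misclustering probability up to a factor
$1+o(1)$ under general covariance matrices. We do so for the unmodified sign rule,
for probabilities ranging from constants down to $\exp\{-o(m^{1/3})\}$. A
signal-to-noise ratio of order $1+\sqrt{n/m}$ suffices, and we identify the
threshold at which the method breaks down. No restriction is placed on $n/m$, on
the condition numbers of the covariance matrices, or on the difference of their
traces.

Several ingredients are borrowed. The fixed-point equations in
Section~\ref{sec:main} are those of \citet{bc16} for Gram matrices of mixtures.
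Rotational invariance was used to describe sample eigenvectors by \citet{p07},
\citet{lzz21} and \citet{lcc24}. The reduction of an outlier to a small matrix
equation is as in \citet{bn12}, and the treatment of resolvents by Gaussian
integration by parts is as in \citet{ps11}. We bound the edge of the noise
spectrum with the comparison processes of \citet{g85}; see \citet{cy26} for a
related edge bound. The work here lies in making these arguments uniform in the
dimension, and in controlling the scores of each class on their own scale, which
may be far smaller for one class than for the other.

\section{Model and spectral clustering algorithm}

The indices $j,k$ range over $\{-1,1\}$. Let $\mu\in\mathbb R^n\setminus\{0\}$, and
let $\Sigma_{-1},\Sigma_1$ be positive definite. The pairs $(\theta_i,X_i)$,
$i=1,\dots,m$, are independent, $\theta_i$ is uniform on $\{-1,1\}$, and
\[
X_i\mid\{\theta_i=j\}\sim\mathcal N_n(j\mu,\Sigma_j).
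\]
Let $\gamma$ be a unit eigenvector for the largest eigenvalue of
$S_m=m^{-1}\sum_iX_iX_i^\top$, chosen as a measurable function of $S_m$ with
$\langle\gamma,\mu\rangle\ge0$. This is the orientation used in the proof of
\citet{kgt26}, and it does not affect the partition. The algorithm labels $X_i$ by
the sign of $\langle\gamma,X_i\rangle$. We write
\[
\mathcal E_i=1\{\theta_i\langle\gamma,X_i\rangle<0\},\qquad
p_j=\Pp(\mathcal E_i=1\mid\theta_i=j),\qquad N=\sum_{i=1}^m\mathcal E_i .
\]
Class $j$ has $m_j$ members, of which $N_j$ are misclustered. The Euclidean and
operator norms are denoted by $\|\cdot\|$, the Frobenius and nuclear norms by
$\|\cdot\|_F$ and $\|\cdot\|_*$, and the standard normal distribution function and
density by $\Phi$ and $\phi$. Inequalities between vectors are coordinatewise, and
$\one$ is a vector of ones.

\section{Main result}\label{sec:main}

For $s=(s_{-1},s_1)$ put $\bar s=(s_{-1}+s_1)/2$, $D_s=\diag(s)$ and
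$\Sigma(s)=(s_{-1}\Sigma_{-1}+s_1\Sigma_1)/2$. For $s\in(0,\infty)^2$ with
$\|\Sigma(s)\|<1$, define
\begin{gather*}
T=(I-\Sigma(s))^{-1},\qquad
\tau_{jk}=\frac{\tr(\Sigma_jT\Sigma_kT)}{2m},\qquad B=D_s\tau D_s,\\
z_j(s)=\frac1{s_j}+\frac{\tr(\Sigma_jT)}m,\qquad
h(s)=\bar s\,\mu^\top T\mu,\qquad
\Delta(s)=1-\max\{\|\Sigma(s)\|,\|B\|\}.
\end{gather*}
The set $\mathcal S=\{s:\Delta(s)>0,\ z_{-1}(s)=z_1(s)\}$ is a monotone curve
(Lemma~\ref{lem:curve}) that does not depend on $\mu$. For $\varepsilon\in(0,1)$,
define an effective signal-to-noise ratio and a noise level by
\[
\eta_\varepsilon=\max\{h(s):s\in\mathcal S,\ \Delta(s)\ge\varepsilon\},\qquad
\kappa=\max_j\|\Sigma_j\|+\sqrt{2/m}\,\max_j\|\Sigma_j\|_F .
\]
Our assumption is
\begin{equation}\label{eq:con}
\eta_\varepsilon\ge1\qquad\text{and}\qquad\|\mu\|^2\ge\varepsilon\kappa .
\end{equation}
By Lemma~\ref{lem:curve}, a sufficient condition for \eqref{eq:con} is
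\begin{equation}\label{eq:suff}
\kappa\le(1-\varepsilon)\|\mu\|^2 .
\end{equation}
The same lemma shows that, under \eqref{eq:con}, exactly one $s\in\mathcal S$
satisfies $h(s)=1$, and that $\Delta(s)\ge\varepsilon$ at this point. Using this
$s$, define $\rho_j>0$ and $A_j$ by
\begin{equation}\label{eq:rho}
\rho_j^2=\bar s^2\mu^\top T\Sigma_jT\mu+\sum_k\tau_{jk}s_k^2(1+\rho_k^2),
\qquad A_j=1/\rho_j .
\end{equation}
This linear system for $(\rho_{-1}^2,\rho_1^2)$ has a unique solution, which is
positive, because $\tau D_s^2$ has positive entries and is similar to $B$.

\begin{thm}\label{thm:main}
Assume \eqref{eq:con}. There are constants $c,C>0$, depending only on
$\varepsilon$, such that $A_j\ge c$ and the following statements hold.
\begin{enumerate}
\item[(i)] For each $j$ with $A_j\le m^{1/6}$,
\[
\left|\frac{p_j}{\Phi(-A_j)}-1\right|\le C\,\frac{1+A_j^3}{\sqrt m}.
\]
\item[(ii)] The family $(\theta_i,\mathcal E_i)_{i\le m}$ can be coupled with
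independent standard normal variables $Z_1,\dots,Z_m$, independent of the labels,
so that for every $1\le t\le cm$, with probability at least $1-Ce^{-t}$,
\[
1\bigl\{(\rho_{\theta_i}-C\sqrt{t/m})_+Z_i<-1\bigr\}\le\mathcal E_i\le
1\bigl\{(\rho_{\theta_i}+C\sqrt{t/m})Z_i<-1\bigr\}\quad\text{for all }i.
\]
\end{enumerate}
\end{thm}

\begin{rem}
Let $\eta=\|\mu\|^2/\max_j\|\Sigma_j\|$ and
$A=\|\mu\|^2/\max_j\|\Sigma_j^{1/2}\mu\|$. Theorem~3.1 of \citet{kgt26} states that
\[
|p_j-\Phi(-A)|\le\alpha A\,\phi((1-\alpha)A)+10e^{-n}
\]
under a condition that forces $\sqrt2/\eta\le\alpha<1$ and
$\eta\ge2^{5/2}n/\sqrt m$. In that case
\[
\kappa/\|\mu\|^2\le(1+\sqrt{2n/m})/\eta\le2^{-1/2}+1/4<24/25,
\]
so their condition implies \eqref{eq:con} with $\varepsilon=1/25$. Since
$A^2\ge\eta$, their error term is at least $\sqrt2\phi(A)/A$, which exceeds
$\Phi(-A)$. Their theorem is therefore an upper bound on $p_j$, whereas (i) gives
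$p_j\sim\Phi(-A_j)$ whenever $A_j=o(m^{1/6})$, also for fixed $n$. We make no claim
about the relative error when $A_j>m^{1/6}$. In that range (ii) gives
$p_j\le C\exp(-cm^{1/3})$, and their upper bound can be smaller than ours.
\end{rem}

\begin{rem}
If $\Sigma_{-1}=\Sigma_1=\Sigma$, then $s_{-1}=s_1=1/\ell$ with
$\ell=\|\Sigma+\mu\mu^\top\|$, and
\[
A_j^2=\frac{1-\psi}{\mu^\top\Sigma(\ell I-\Sigma)^{-2}\mu+\psi},\qquad
\psi=\frac1m\tr\{\Sigma^2(\ell I-\Sigma)^{-2}\}.
\]
The condition $\eta_\varepsilon\ge1$ means that
$\|\Sigma\|\le(1-\varepsilon)\ell$ and $\psi\le1-\varepsilon$. For $\Sigma=I$ we get
$A_j^2=(\|\mu\|^4-n/m)/(\|\mu\|^2+n/m)$, in agreement with the limit in
\citet{lcc24}. Here $\psi<1$ is the supercriticality condition $\|\mu\|^4>n/m$
known from \citet{bbp05}.
\end{rem}

Part (ii) describes all errors jointly and yields the following corollary.

\begin{cor}\label{cor:exact}
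Assume \eqref{eq:con} and $m\ge2$, and let
$\Lambda=\frac m2\{\Phi(-A_{-1})+\Phi(-A_1)\}$. Then, with $C$ depending only on
$\varepsilon$,
\[
|\Pp(N=0)-e^{-\Lambda}|\le C\frac{(\log m)^2}{\sqrt m},\qquad
d_{\rm TV}(N,\mathrm{Poisson}(\Lambda))\le C(1+\Lambda)\frac{(\log m)^2}{\sqrt m}.
\]
In particular, if $m\to\infty$ with $\varepsilon$ fixed and $n$ arbitrary, then
$\Pp(N=0)\to1$ if and only if
\[
\min_jA_j^2-2\log m+\log\log m\to\infty .
\]
\end{cor}

\begin{rem}
Equation \eqref{eq:rho} and the bound \eqref{eq:inv} below give
$\rho_j^2\le C\{1/\eta+n/(m\eta^2)\}$. Hence $\Pp(N=0)\to1$ as $m\to\infty$ if
$\eta\ge C\max\{\log m,\sqrt{n\log m/m}\}$ for a large absolute constant $C$.
Corollary~3.2 of \citet{kgt26} requires
$\eta\gg\max\{n/\sqrt m,n^{1/3},\log m\}$ and $\log m=o(n)$.
\end{rem}

\begin{rem}
Let $\Sigma_j=\sigma_j^2I$ with fixed $\sigma_1>\sigma_{-1}$. Let $m\to\infty$,
$n\gg m\log m$ and $\|\mu\|^2=\beta\sigma_1^2\sqrt{n\log m/m}$ with $\beta$ fixed.
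The expected diagonal entries of the Gram matrix $(\langle X_i,X_l\rangle/m)$ then
differ between the classes by an amount of order $n/m$, far more than the signal
eigenvalue $\|\mu\|^2$. Such a bias is the usual reason for deleting the diagonal.
Nevertheless \eqref{eq:suff} holds. We find $T=(1+o(1))I$, $s_{-1}=o(s_1)$ and
$s_1\sim2/\|\mu\|^2$, so that $A_{-1}^2>A_1^2\sim(\beta^2/2)\log m$. Thus
$\Pp(N=0)$ tends to one for $\beta>2$ and to zero for $\beta<2$.
\end{rem}

Finally, we show that the constant $1$ in \eqref{eq:con} cannot be lowered.

\begin{thm}\label{thm:sub}
Consider a sequence of models with $m\to\infty$ and $\kappa=O(\|\mu\|^2)$. If
$\sup_\varepsilon\limsup_m\eta_\varepsilon<1$, then
$\min_j|N_j/m_j-1/2|\to0$ in probability. In particular,
$\min\{N,m-N\}/m\ge1/4-o_{\Pp}(1)$.
\end{thm}

If instead $\sup_\varepsilon\liminf_m\eta_\varepsilon>1$, then
Theorem~\ref{thm:main}(ii) shows that both fractions $N_j/m_j$ stay below a
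constant smaller than $1/2$ with probability tending to one. For a fixed direction
of $\mu$, the ratio $\eta_\varepsilon$ is proportional to $\|\mu\|^2$, so the two
theorems locate a sharp threshold in the signal strength. The critical case is not
treated here.

\section{Proofs}

Rescaling the data leaves $\mathcal E_i$, $\eta_\varepsilon$ and $\rho_j$
unchanged, so we assume $\|\mu\|=1$. The constants $c,C$, and those implicit in
$O(\cdot)$, depend only on $\varepsilon$ and may change from line to line. We may
assume that $m$ exceeds such a constant, since otherwise the bounds hold after
enlarging $C$. We use three standard facts, in which $g$ is a standard normal
vector; see \citet{v18} and \citet{lt91}.
\begin{enumerate}
\item[(G1)] If $f$ is $1$-Lipschitz, then $\operatorname{Var}f(g)\le1$ and
$\Pp(|f(g)-\E f(g)|>\sqrt{2y})\le2e^{-y}$.
\item[(G2)] (Hanson--Wright) For a square matrix $E$, with probability at least
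$1-2e^{-y}$ we have $|g^\top Eg-\tr E|\le C(\|E\|_F\sqrt y+\|E\|y)$, where $C$ is
absolute.
\item[(G3)] (Slepian) Let $G_1,G_2$ be continuous centered Gaussian processes on a
compact metric space with equal variances, and let the covariances of $G_1$ be at
least those of $G_2$. Then $\Pp(\max(G_1-f)>0)\le\Pp(\max(G_2-f)>0)$ for every
continuous $f$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}

Condition on labels with $\min_jm_j\ge m/3$. Let $\tilde X_j$ be the
$n\times m_j$ matrix with columns $\theta_iX_i/\sqrt m$ for $\theta_i=j$, and let
$(\one/\sqrt{m_j},H_j)$ be an orthogonal matrix of order $m_j$. Put
\[
M_j=\tilde X_j\one/\sqrt{m_j}=\sqrt{m_j/m}\,\mu+\xi_j,\qquad Y_j=\tilde X_jH_j .
\]
The vector $\xi_j$ and the columns of $Y_j$ have law $\mathcal N_n(0,\Sigma_j/m)$,
and all these vectors are independent. With $M=(M_{-1},M_1)$ and $Y=(Y_{-1},Y_1)$
we have $S_m=MM^\top+YY^\top$. Set $a_j=M_j^\top\gamma$ and $b_j=Y_j^\top\gamma$.
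Then $(a,b)$ is a leading eigenvector of $K=(M,Y)^\top(M,Y)$, and
$\tilde X_j^\top\gamma=a_j\one/\sqrt{m_j}+H_jb_j$.

Replace $Y_j$ by $Y_jO_j$, where the $O_j$ are independent Haar orthogonal
matrices. This preserves the law of $(M,Y)$, leaves $S_m$, $\gamma$ and $a$
unchanged, and turns $b_j$ into $O_j^\top b_j$. The vector $H_jO_j^\top b_j$ is
uniform on the sphere of radius $\|b_j\|$ in $\one^\perp$. Take independent
standard normal variables $Z_i$, independent of the sample. Let $\bar Z_j$ and
$\hat\sigma_j^2$ be their mean and variance over class $j$, with divisor $m_j$.
Without changing the law of $(\theta_i,\mathcal E_i)_{i\le m}$, we may therefore set
\begin{equation}\label{eq:rep}
\mathcal E_i=1\bigl\{a_j+\|b_j\|(Z_i-\bar Z_j)/\hat\sigma_j<0\bigr\}
\qquad(\theta_i=j).
\end{equation}
Define $\hat\rho_j=\|b_j\|/a_j$ if $\min_km_k\ge m/3$ and $a_j>0$, and
$\hat\rho_j=\infty$ otherwise.

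\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:key} below gives $A_j\ge c$. By the same lemma and (G1), with
probability at least $1-Ce^{-t}$, each of $\hat\rho_j-\rho_j$, $\bar Z_j$ and
$\hat\sigma_j-1$ is $O(\sqrt{t/m})$. On this event \eqref{eq:rep} reads
$\mathcal E_i=1\{\rho_j'Z_i<-1\}$, where
\[
0\le\rho_j'=\hat\rho_j/(\hat\sigma_j-\hat\rho_j\bar Z_j)=\rho_j+O(\sqrt{t/m}).
\]
This proves (ii).

For (i), put $q=m_j-1$. Given the labels, $\zeta=(Z_i-\bar Z_j)/\hat\sigma_j$ is
independent of $\hat\rho_j$ and is distributed as a coordinate of a uniform point
on the sphere of radius $\sqrt q$ in $\mathbb R^q$. Its density is
\[
(2\pi)^{-1/2}\{1+O(1/q)\}\,(1-y^2/q)_+^{(q-3)/2}.
\]
This differs from $\phi(y)$ by at most $C(1+y^4)\phi(y)/q$: expand the logarithm
if $y^4\le q$, and otherwise use that the density is at most $C\phi(y)$.
Integration gives
\begin{equation}\label{eq:sphere}
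\Pp(\zeta<-y\mid\theta_1,\dots,\theta_m)=\Phi(-y)\{1+O((1+y^4)/m)\},\qquad y\ge0 .
\end{equation}
Let $\Xi=|\hat\rho_j-\rho_j|$ and $\mathrm G=\{\Xi\le\rho_j/2\}$. Conditioning on
$\theta_i=j$ at most doubles probabilities. As $m^{-1/6}\le\rho_j\le C$,
Lemma~\ref{lem:key} yields
\[
\Pp(\mathrm G^c\mid\theta_i=j)\le Ce^{-cm^{2/3}}\le C\Phi(-A_j)/\sqrt m .
\]
It also shows that $\sqrt m\,\Xi1_{\mathrm G}$ has sub-Gaussian tails with
constants depending only on $\varepsilon$, because $\Xi\le C$ on $\mathrm G$. On
$\mathrm G$, the variable $\hat A=1/\hat\rho_j$ satisfies $\hat A\le2A_j$ and
$|\hat A-A_j|\le2A_j^2\Xi$. Since $\phi(y)/\Phi(-y)\le1+y$ for $y\ge0$ and
$c\le A_j^3\le\sqrt m$,
\[
\left|\frac{\Phi(-\hat A)}{\Phi(-A_j)}-1\right|\le e^{CA_j^3\Xi}-1
\le C\frac{A_j^3}{\sqrt m}\,\sqrt m\,\Xi\,e^{C\sqrt m\,\Xi}\qquad\text{on }\mathrm G .
\]
The expectation of the right side over $\mathrm G$, given $\theta_i=j$, is at most
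$CA_j^3/\sqrt m$. Now apply \eqref{eq:sphere} with $y=\hat A$, and note that
$A_j^4/m\le A_j^3/\sqrt m\le1$. This proves (i).
\end{proof}

It remains to establish the concentration of $\hat\rho_j$.

\begin{lem}\label{lem:key}
Under \eqref{eq:con}, we have $\rho_j\le C$ and, for $1\le t\le cm$,
\[
\Pp\Bigl(\max_j|\hat\rho_j-\rho_j|>C\sqrt{t/m}\Bigr)\le Ce^{-t}.
\]
\end{lem}

\subsection{Proof of Lemma~\ref{lem:key}}

We need four auxiliary lemmas. A prime on $T$, $\tau$ or $B$ indicates evaluation
at $s'$. The entries
$\tau_{jk}=\|\Sigma_j^{1/2}T\Sigma_k^{1/2}\|_F^2/(2m)$ are positive, and
$w^\top\tau w=(2/m)\|T^{1/2}\Sigma(w)T^{1/2}\|_F^2$. Hence $\tau\succeq0$, and for
$y>0$,
\begin{equation}\label{eq:mono}
T'\preceq yT\quad\Longrightarrow\quad\tau'\preceq y^2\tau .
\end{equation}
In particular, $s'\le s$ implies $\Delta(s')\ge\Delta(s)$.

\begin{lem}\label{lem:curve}
We have $\mathcal S=\{s(z):z>z_*\}$ for some $z_*\ge0$, where $z_j(s(z))=z$ and
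$s(z)$ is continuous. As $z$ increases, both coordinates of $s(z)$ and the value
$h(s(z))$ decrease strictly to zero, while $\Delta(s(z))$ is nondecreasing, with
limits $0$ at $z_*$ and $1$ at infinity. Moreover, \eqref{eq:suff} implies
\eqref{eq:con}.
\end{lem}

\begin{proof}
The map $s\mapsto(1/z_j(s))_j$ extends smoothly to a neighborhood of the origin,
where it vanishes and has derivative $I$. Hence $\mathcal S$ is nonempty. If
$s,s'\in\mathcal S$ have the same value $z$, then
\[
\frac{s_j-s_j'}{s_js_j'}=\sum_k\frac{\tr(\Sigma_jT\Sigma_kT')}{2m}(s_k-s_k').
\]
By the Cauchy--Schwarz inequality, $w_j=|s_j-s_j'|/(s_js_j')^{1/2}$ satisfies
$w_j\le\sum_k(B_{jk}B_{jk}')^{1/2}w_k$. Thus $w\le(B+B')w/2$, which forces $w=0$.

The Jacobian of $(z_j)_j$ is $-D_s^{-1}(I-B)D_s^{-1}$. Each point of $\mathcal S$
therefore lies on a local branch with $ds/dz=-D_s(I-B)^{-1}D_s\one<0$. The branch
extends to all larger $z$, since $\Delta$ does not decrease and $s_j\ge1/z$. Along
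it, $1/s_j=z-\tr(\Sigma_jT)/m\to\infty$. So the attained values of $z$ form an open
half-line $(z_*,\infty)$, and the monotonicity statements follow. As
$z\downarrow z_*$, $s(z)$ increases and is bounded. If $\Delta$ did not tend to
zero, the limit would be a point of $\mathcal S$ with value $z_*$, which is
impossible.

Assume \eqref{eq:suff}, and write $\kappa_1,\kappa_2$ for the two summands of
$\kappa$. Take $s\in\mathcal S$ with $\Delta(s)=\varepsilon$. If $h(s)<1$, then
$\bar s<1$, so $\|\Sigma(s)\|<\kappa_1<1-\varepsilon$ and
$\|B\|\le\tr B<\kappa_2^2/(1-\kappa_1)^2\le1-\varepsilon$. This contradicts
$\Delta(s)=\varepsilon$. Hence $\eta_\varepsilon\ge1$. The second part of
\eqref{eq:con} is immediate.
\end{proof}

In the next three lemmas we assume only that
\begin{equation}\label{eq:standing}
s\in\mathcal S,\qquad\Delta(s)\ge\varepsilon,\qquad h(s)\le1,\qquad
\kappa\le1/\varepsilon .
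\end{equation}
Fix $1\le t\le cm$ with $c$ sufficiently small, and put $\delta=\sqrt{t/m}$. We
condition on labels with $|m_j/m-1/2|\le\delta$, an event of probability at least
$1-2e^{-2t}$. Let $P_j$ be the coordinate projection of $\mathbb R^{m-2}$ onto the
set $\mathcal J_j$ of column indices of $Y_j$, and put
\[
\lambda=z_j(s),\qquad d_j=\tr\Sigma_j/m,\qquad D=\sum_jd_jP_j,\qquad
\Gamma=(\Sigma_{-1}+\Sigma_1)^{1/2}.
\]
We write $C_0$ for constants that depend only on an upper bound for $\kappa$. Then
\[
s_j\le2,\quad\lambda-d_j\ge1/s_j,\quad\|\Gamma\|\le C_0,\quad
\|\Gamma^2\|_F\le C_0\sqrt m,\quad\|T\|\le C,\quad\tau_{jk}\le C .
\]
Also $\|\Gamma^{-1}\Sigma_j^{1/2}\|\le1$, and $T=I+T\Sigma(s)$ gives
$\|\Gamma T\Gamma^{-1}\|\le C$. The quantities $\lambda$, $d_j$ and $1/s_j$ need
not be bounded.

\begin{lem}\label{lem:norm}
Let $x$ be deterministic with $\|\Gamma x\|\le C_0$. With probability at least
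$1-Ce^{-cm}$,
\begin{equation}\label{eq:norm}
\|\Gamma Y\|\le C_0,\quad\|Y^\top x\|\le C_0,\quad\|Y^\top Y-D\|\le C_0,\quad
\|Y\|^2\le\lambda-c .
\end{equation}
\end{lem}

\begin{proof}
For a unit vector $v=(v_{-1},v_1)$ we have
$Yv\sim\mathcal N_n(0,\sum_k\|v_k\|^2\Sigma_k/m)$. Thus $\|\Gamma Yv\|^2$,
$\langle x,Yv\rangle^2$ and $\|Yv\|^2$ are Gaussian quadratic forms whose matrices
have operator norm at most $C_0/m$ and Frobenius norm at most $C_0/\sqrt m$. The
first two have means at most $C_0$, and the third has mean $v^\top Dv$. Applying
(G2) with $y=4m$ on a $1/4$-net of at most $9^m$ points proves the first three
bounds.

For the last one, let $w=(I-B)^{-1}\one$, so that $1\le w_j\le C$, and let
$s_j'=s_j(1+\beta w_j)$. For small $\beta>0$ we have $\|T'\|\le C$ and
$T'=T+TET+TET'ET$, where $E=\Sigma(s'-s)$ and $\|E\|_F\le C\beta\sqrt m$. Hence
\[
s_j\{z_j(s')-\lambda\}=-\beta w_j+\beta(Bw)_j+O(\beta^2)=-\beta+O(\beta^2).
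\]
Fix $\beta$, depending only on $\varepsilon$, such that
$z_j(s')\le\lambda-\beta/(2s_j)$.

Write $Y_k=\Sigma_k^{1/2}W_k/\sqrt m$ with standard Gaussian matrices $W_k$. For
$(u,v)$ in the unit sphere of $\mathbb R^n\times\mathbb R^{m-2}$, put
$u_k=\Sigma_k^{1/2}u$ and
\[
G_1=\sum_k\bigl(u_k^\top W_kv_k+\zeta_k\|u_k\|\|v_k\|\bigr),\qquad
G_2=\sum_k\bigl(\|v_k\|\langle g_k,u_k\rangle+\|u_k\|\langle f_k,v_k\rangle\bigr),
\]
where $\zeta_k,g_k,f_k$ are further independent standard normal variables and
vectors. At two points $(u,v)$ and $(u',v')$, the covariance of $G_1$ minus that of
$G_2$ is
\[
\sum_k\bigl(\|u_k\|\|u_k'\|-\langle u_k,u_k'\rangle\bigr)
\bigl(\|v_k\|\|v_k'\|-\langle v_k,v_k'\rangle\bigr)\ge0,
\]
with equality when the points coincide. If $\|Y\|^2>\lambda-\beta/8$, then
$2u^\top Yv>\|u\|^2+(\lambda-\beta/8)\|v\|^2$ for some $(u,v)$. Restricting to
$\zeta_{-1},\zeta_1\ge0$ and using (G3), we obtain
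\begin{equation}\label{eq:slep}
\Pp(\|Y\|^2>\lambda-\beta/8)\le4\,\Pp\bigl(2G_2/\sqrt m-\|u\|^2>
(\lambda-\beta/8)\|v\|^2\text{ for some }(u,v)\bigr).
\end{equation}
Put $y=\sum_k\|v_k\|\Sigma_k^{1/2}g_k/\sqrt m$. Bounding
$2\|u_k\|\|f_k\|\|v_k\|/\sqrt m$ by the arithmetic--geometric mean inequality, and
then maximizing over $u$, gives
\begin{align*}
\frac{2G_2}{\sqrt m}-\|u\|^2
&\le2\langle y,u\rangle-u^\top(I-\Sigma(s'))u
+\sum_k\frac{2\|f_k\|^2}{ms_k'}\|v_k\|^2\\
&\le y^\top T'y+\sum_k\frac{2\|f_k\|^2}{ms_k'}\|v_k\|^2 .
\end{align*}
By (G2), with probability at least $1-Ce^{-cm}$, we have
$2\|f_k\|^2/m\le1+\beta/8$, and the $2\times2$ matrix
$(g_j^\top\Sigma_j^{1/2}T'\Sigma_k^{1/2}g_k/m)$ is within $\beta/16$ of
$\diag(\tr(\Sigma_kT')/m)$ in norm. As $s_k\le2$, the last display is then at most
$\sum_k\{z_k(s')+\beta/(4s_k)\}\|v_k\|^2\le(\lambda-\beta/8)\|v\|^2$ for all
$(u,v)$. So the right side of \eqref{eq:slep} is at most $Ce^{-cm}$.
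\end{proof}

For $z>\|Y\|^2$, let $R(z)=(zI-Y^\top Y)^{-1}$ and $Q(z)=I+YR(z)Y^\top$. The
identity $(z-d_j)P_jR=P_j+P_j(Y^\top Y-D)R$ shows that, if also $z\ge\lambda$,
\begin{equation}\label{eq:row}
\|P_jR(z)\|\le s_j\bigl(1+\|Y^\top Y-D\|\,\|R(z)\|\bigr).
\end{equation}
This estimate allows us to treat class $j$ on the scale $s_j$.

\begin{lem}\label{lem:res}
Let $x$ be deterministic with $\|\Gamma x\|\le C_0$, and put
$V_j=\sqrt2\,\|P_jR(\lambda)Y^\top x\|/s_j$. With probability at least
$1-Ce^{-t}$, the bounds \eqref{eq:norm} hold and
\[
x^\top Q(\lambda)x=x^\top Tx+O(\delta),\qquad
V_j=\Bigl(\|\Sigma_j^{1/2}Tx\|^2+\sum_k\tau_{jk}s_k^2V_k^2\Bigr)^{1/2}+O(\delta).
\]
\end{lem}

\begin{proof}
\emph{Step 1: localization.}
We regard all quantities as functions of $W=(W_{-1},W_1)$ and denote directional
derivatives by dots. If $\|\dot W\|_F=1$, then
$\|\Gamma^{-1}\dot Y\|_F\le m^{-1/2}$, so the derivative of $Y^\top Y$ has norm at
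most $2\|\Gamma Y\|/\sqrt m$. Let $\Omega$ be the compact set defined by
\eqref{eq:norm} with $2C_0$ and $c/2$ in place of $C_0$ and $c$. A product of
piecewise linear functions of the four quantities in \eqref{eq:norm} gives a
$C/\sqrt m$-Lipschitz function $\chi$ with values in $[0,1]$, which equals one on
\eqref{eq:norm} and zero outside $\Omega$. Put $\Ec f=\E(\chi f)/\E\chi$.

Call a locally Lipschitz function $f$ \emph{regular} if $|f|\le C$ and
$\|\nabla f\|\le C/\sqrt m$ almost everywhere on $\Omega$. Then $\chi f$ is
$C/\sqrt m$-Lipschitz, so (G1) and Lemma~\ref{lem:norm} give
\begin{equation}\label{eq:reg}
\Ec(f-\Ec f)^2\le C/m,\qquad
\Pp(\chi<1\text{ or }|f-\Ec f|>C\delta)\le Ce^{-t}.
\end{equation}
For $z\ge\lambda$, write $R=R(z)$, $Q=Q(z)$, $v=RY^\top x$ and $u=Qx$. Then
$u=x+Yv$ and $Y^\top u=zv$. Differentiation gives
\begin{equation}\label{eq:der}
\begin{gathered}
\dot R=R(\dot Y^\top Y+Y^\top\dot Y)R,\qquad
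\dot Q=Q\dot YRY^\top+YR\dot Y^\top Q,\\
\dot u=Q\dot Yv+YR\dot Y^\top u,\qquad
\dot v=R(\dot Y^\top u+Y^\top\dot Yv),
\end{gathered}
\end{equation}
and the derivative of $YR$ is $Q\dot YR+YR\dot Y^\top YR$. On $\Omega$, the norms
$\|R\|$, $\|P_jR\|/s_j$, $\|P_jv\|/s_j$, $\|\Gamma u\|$, $\|\Gamma Q\Gamma\|$ and
$\|\Gamma Q\Gamma\|_F/\sqrt m$ are at most $C$. Define
\[
r_j=\frac2m\tr(P_jR),\quad\omega_j=\frac1m\tr(\Sigma_jQ),\quad
\hat\tau_{jk}=\frac{\tr(\Sigma_kT\Sigma_jQ)}{2m},\quad U_j=\|\Sigma_j^{1/2}u\| .
\]
By \eqref{eq:der}, and since $Y$ and $\dot Y$ have rank at most $m$, the functions
\[
r_j/s_j,\quad\omega_j-d_j,\quad\hat\tau_{jk}/\sqrt{\tau_{jk}},\quad
x^\top(Q-I)x,\quad U_j,\quad\|P_jv\|/s_j
\]
are regular, uniformly in $z\ge\lambda$.

For an $n\times(m-2)$ matrix function $F$ that is smooth near $\Omega$, Gaussian
integration by parts gives
\begin{equation}\label{eq:stein}
\Ec\tr(Y^\top F)=\Ec\Div F+O\Bigl(\frac1m\sup_\Omega\|\Gamma F\|_F\Bigr),\qquad
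\Div F=\frac1m\sum_k\sum_{i\in\mathcal J_k}\sum_{l=1}^n
\langle\Sigma_k^{1/2}e_l,\dot Fe_i\rangle .
\end{equation}
Here $e_l,e_i$ are standard basis vectors, and each derivative is taken along
$\dot Y=\Sigma_k^{1/2}e_le_i^\top$. The remainder comes from $\nabla\chi$.

\emph{Step 2: traces.}
Let $\tilde s_j=\Ec r_j>0$. For $F=YRP_j$,
\[
\tr(Y^\top F)=z\tr(P_jR)-(m_j-1),\qquad
\Div F=\omega_j\tr(P_jR)+\frac1m\|\Sigma_j^{1/2}YRP_j\|_F^2 ,
\]
and the last term is $O(1)$. Multiplying \eqref{eq:stein} by $2/m$ and using
\eqref{eq:reg}, we get
\begin{equation}\label{eq:dyson}
\tilde s_j(z-\Ec\omega_j)=1+O(\delta).
\end{equation}
Fix $\beta\in(0,\varepsilon/2)$ with
$(1+\beta)(1-\beta/\varepsilon)^{-2}(1-\varepsilon)\le1-\varepsilon/2$, and suppose
for now that $\tilde s\le(1+\beta)s$. Every positive $s'\le(1+\beta)s$ has
$T'\preceq(1-\beta/\varepsilon)^{-1}T$. In particular,
$\tilde T=(I-\Sigma(\tilde s))^{-1}$ and $\Gamma\tilde T\Gamma^{-1}$ have norms at
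most $C$. For a deterministic $n\times n$ matrix $E$, take $F=\tilde TEYR$. Then
$\tr(Y^\top F)=\tr\{\tilde TE(Q-I)\}$ and
\[
\Div F=\tr\{\Sigma(r)\tilde TEQ\}
+\frac1m\sum_k\tr(P_kRY^\top\Sigma_k\tilde TEYR).
\]
Subtract $\Ec\tr\{\Sigma(\tilde s)\tilde TEQ\}$ from both sides of
\eqref{eq:stein}. Since $\Ec r=\tilde s$, the result is
\[
\Ec\tr\{E(Q-\tilde T)\}=\Ec\tr\{\Sigma(r-\tilde s)\tilde TE(Q-I)\}
+O\Bigl(\frac1m\sup_\Omega\|\Gamma EY\|_*\Bigr).
\]
On $\Omega$ we have
$|\tr\{\Sigma_k\tilde TE(Q-I)\}|=|\tr(RY^\top\Sigma_k\tilde TEY)|
\le C\|\Gamma EY\|_*$. Hence, by \eqref{eq:reg},
\begin{equation}\label{eq:equiv}
|\Ec\tr\{E(Q-\tilde T)\}|\le Cm^{-1/2}\sup_\Omega\|\Gamma EY\|_* .
\end{equation}
The supremum is at most $C$ for $E=\Sigma_j/m$ and for $E=xx^\top$. It is at most
$C\sqrt{\tau_{jk}}$ for $E=\Sigma_kT\Sigma_j/(2m)$, because
$\|\Sigma_j^{1/2}Y\|_F\le C\sqrt m$.

The first choice allows us to replace $\Ec\omega_j$ by $\tr(\Sigma_j\tilde T)/m$ in
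\eqref{eq:dyson}. Using $z_j(s)=\lambda$, we find that $w_j=\tilde s_j/s_j-1$
satisfies
\begin{equation}\label{eq:stab}
w_j=\frac{\tilde s_j}{s_j}(\bar Bw)_j-\tilde s_j(z-\lambda)+O(\delta),\qquad
\bar B=D_s\int_0^1\tau\bigl(s+y(\tilde s-s)\bigr)\,dy\;D_s .
\end{equation}
The entries of $\bar B$ are positive, and
$(1+\beta)\|\bar B\|\le1-\varepsilon/2$ by \eqref{eq:mono}. Taking positive parts
gives $w_+\le(1+\beta)\bar Bw_++C\delta\one$, so $\|w_+\|\le C\delta\le\beta/2$.
Thus $\tilde s\le(1+\beta)s$ implies $\tilde s\le(1+\beta/2)s$. Since $\tilde s$ is
continuous in $z$ and tends to zero at infinity, our supposition holds for all
$z\ge\lambda$.

From now on $z=\lambda$. Then \eqref{eq:stab} gives $\|w\|\le C\delta$. The identity
$\tilde T-T=\tilde T\Sigma(\tilde s-s)T$ yields
$\|\tilde T-T\|_F\le C\delta\sqrt m$ and
$|x^\top(\tilde T-T)x|\le C\delta\|\Gamma\tilde Tx\|\|\Gamma Tx\|\le C\delta$.
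Together with \eqref{eq:equiv} and \eqref{eq:reg}, this proves the first assertion
of the lemma. It also shows that, with errors measured in $L^2(\Ec)$,
\begin{equation}\label{eq:L2}
r_j/s_j=1+O(\delta),\qquad s_j(\lambda-\omega_j)=1+O(\delta),\qquad
\hat\tau_{jk}=\tau_{jk}+O(\delta\sqrt{\tau_{jk}}).
\end{equation}

\emph{Step 3: norms.}
Let $\bar U_j,\bar V_j$ be the $L^2(\Ec)$ norms of $U_j,V_j$, and let
$\alpha_j=\|\Sigma_j^{1/2}Tx\|\le C$. We use twice that, for $y,y'\ge0$,
\begin{equation}\label{eq:root}
|y^2-y'^2|\le C\delta(y+y')+C\delta^2\quad\Longrightarrow\quad y-y'=O(\delta).
\end{equation}
For $F=u(P_jv)^\top$ we have $\tr(Y^\top F)=\lambda\|P_jv\|^2$ and
\[
\Div F=\omega_j\|P_jv\|^2+\frac{r_j}2U_j^2+\frac2mu^\top\Sigma_jYRP_jv .
\]
The last term and the remainder in \eqref{eq:stein} are $O(s_j/m)$. Multiplication
by $2/s_j$ gives
\[
\Ec\{s_j(\lambda-\omega_j)V_j^2-(r_j/s_j)U_j^2\}=O(1/m).
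\]
As $U_j$ and $V_j$ are bounded on $\Omega$, \eqref{eq:L2}, the Cauchy--Schwarz
inequality and \eqref{eq:root} show that $\bar V_j=\bar U_j+O(\delta)$.

Next take $F=fv^\top$ with $f=T\Sigma_j(u+Tx)$. Then
$\tr(Y^\top F)=f^\top(u-x)$ and
\[
\Div F=f^\top\Sigma(r)u+\sum_k\hat\tau_{jk}s_k^2V_k^2
+\frac1m\sum_k(u^\top\Sigma_kT\Sigma_j+f^\top\Sigma_k)YRP_kv .
\]
The last term and the remainder in \eqref{eq:stein} are $O(1/m)$. Moreover,
\[
f^\top\{u-x-\Sigma(s)u\}=(u+Tx)^\top\Sigma_j(u-Tx)=U_j^2-\alpha_j^2,
\]
and $|f^\top\Sigma_ku|\le C(U_j+\alpha_j)$. By \eqref{eq:L2}, therefore,
\[
\Bigl|\bar U_j^2-\alpha_j^2-\sum_k\tau_{jk}s_k^2\bar V_k^2\Bigr|
\le C\delta\Bigl(\bar U_j+\alpha_j+\sum_k\sqrt{\tau_{jk}}\,s_k\bar V_k\Bigr)+\frac Cm .
\]
By \eqref{eq:root}, the second assertion holds with $\bar V$ in place of $V$.
Finally, \eqref{eq:reg} gives $V_j=\bar V_j+O(\delta)$ with the required
probability.
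\end{proof}

We now bring in the class means. Define
\begin{gather*}
L(z)=zI-M^\top Q(z)M,\qquad L_0=D_s^{-1}-\frac{h(s)}{2\bar s}\one\one^\top,\\
\Psi_j(w)=\Bigl\{\bar s^2\mu^\top T\Sigma_jT\mu
+\sum_k\tau_{jk}s_k^2(1+w_k^2)\Bigr\}^{1/2}.
\end{gather*}
The matrix $L(z)$ is the Schur complement of $zI-Y^\top Y$ in $zI-K$.

\begin{lem}\label{lem:mean}
Let $x=Ms/\sqrt2$, and define $V$ from this $x$ as in Lemma~\ref{lem:res}. With
probability at least $1-Ce^{-t}$, the bounds \eqref{eq:norm} hold,
$\|Y^\top M\|+\|Y^\top\mu\|+\|M^\top\mu\|\le C_0$, and
\[
L(\lambda)=L_0+O(\delta),\qquad\mu^\top Q(\lambda)x=h(s)+O(\delta),\qquad
V_j=\Psi_j(V)+O(\delta).
\]
\end{lem}

\begin{proof}
We have $x=(\bar s+O(\delta))\mu+\xi$, where $\xi=\sum_ks_k\xi_k/\sqrt2$. The
variable $\|\Sigma_j^{1/2}T(\bar s\mu+\xi)\|$ is a $C/\sqrt m$-Lipschitz function
of a standard normal vector, and its second moment is $\Psi_j(0)^2$. Thus (G1) and
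(G2) give, with probability at least $1-Ce^{-t}$,
\begin{gather*}
\|\Gamma M\|+\|M^\top\mu\|\le C_0,\qquad
\|\Sigma_j^{1/2}Tx\|=\Psi_j(0)+O(\delta),\\
\mu^\top T\xi_j=O(\delta),\qquad
\xi_j^\top T\xi_k=1\{j=k\}\tr(\Sigma_jT)/m+O(\delta).
\end{gather*}
On this event, $\lambda I-M^\top TM=L_0+O(\delta)$ and
$\mu^\top Tx=h(s)+O(\delta)$. Since $M$ is independent of $Y$, we may condition on
$M$ and apply Lemma~\ref{lem:res} to $x,\mu,M_{-1},M_1$ and their pairwise sums.
The assertions follow by polarization.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Take the point $s\in\mathcal S$ with $h(s)=1$. Then \eqref{eq:standing} holds and
$\rho_j=\Psi_j(\rho)$. For $1\le y\le1+\varepsilon$, the $2\times2$ matrix
$y\tau D_s^2$ has bounded positive entries and eigenvalues in
$[0,1-\varepsilon^2]$. By the Neumann series and Cramer's rule,
\begin{equation}\label{eq:inv}
\text{the entries of }(I-y\tau D_s^2)^{-1}\text{ lie in }[0,C].
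\end{equation}
The case $y=1$ gives $\rho_j\le C$. Work on the event of Lemma~\ref{lem:mean}, and
let $w_j=(V_j-\rho_j)^2$. The triangle inequality gives
$|\Psi_j(V)-\Psi_j(\rho)|^2\le(\tau D_s^2w)_j$. Hence
$w\le(1+\varepsilon)\tau D_s^2w+C\delta^2\one$, and \eqref{eq:inv} yields
\begin{equation}\label{eq:V}
V_j=\rho_j+O(\delta).
\end{equation}

For $z>\|Y\|^2$, a vector $(a',b')$ lies in the kernel of $zI-K$ if and only if
$L(z)a'=0$ and $b'=R(z)Y^\top Ma'$. The derivative
$dL/dz=I+M^\top YR(z)^2Y^\top M$ lies between $I$ and $CI$ for $z\ge\lambda-c/2$,
with $c$ as in \eqref{eq:norm}. We have $L_0s=0$, and the other eigenvalue of $L_0$
is
\[
1/s_{-1}+1/s_1-1/\bar s\ge1/\bar s\ge1 .
\]
Consequently the smallest eigenvalue of $L(z)$ vanishes at some
$\hat\lambda=\lambda+O(\delta)$ and is positive for $z>\hat\lambda$. Moreover,
$L(\hat\lambda)=L_0+O(\delta)$ has a one-dimensional kernel. Thus $\hat\lambda$ is
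the largest eigenvalue of $K$, and it is simple.

Let $(a',b')$ be a corresponding eigenvector, and put
$\vartheta=(a_{-1}'+a_1')/(2\bar s)$. The equation $L(\hat\lambda)a'=0$ reads
$a_j'/s_j=\vartheta+O(\delta\|a'\|)$, which implies $\|a'\|\le C|\vartheta|$.
Normalize the eigenvector by $\vartheta=1/\sqrt2$. Using \eqref{eq:row} and
$R(\hat\lambda)=R(\lambda)+(\lambda-\hat\lambda)R(\lambda)R(\hat\lambda)$, we obtain
\[
a_j'=\frac{s_j}{\sqrt2}\{1+O(\delta)\},\qquad
\|P_jb'-P_jR(\lambda)Y^\top x\|\le Cs_j\delta .
\]
The vector $Ma'+Yb'$ is a leading eigenvector of $S_m$, and its inner product with
$\mu$ is $\mu^\top Q(\lambda)x+O(\delta)=1+O(\delta)>0$. Hence $(a,b)$ is a positive
multiple of $(a',b')$, and $\hat\rho_j=V_j+O(\delta)$. Now \eqref{eq:V} completes
the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exact}}

\begin{proof}
Apply Theorem~\ref{thm:main}(ii) with $t=\log m$. Outside an event of probability
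$C/m$, the count $N$ lies between two binomial variables $N^-\le N^+$ with $m$
trials and success probabilities
\[
p^\pm=\frac12\sum_j\Phi\bigl(-1/(\rho_j\pm C\sqrt{\log m/m})_+\bigr),
\]
where $1/0=\infty$. The variable $N^0=\sum_i1\{\rho_{\theta_i}Z_i<-1\}$, which is
binomial with mean $\Lambda$, also lies between them. Put
$\epsilon_m=(\log m)^2/\sqrt m$. If $A_j\le3\sqrt{\log m}$, then the bound
$\phi(y)/\Phi(-y)\le1+y$ shows that the $j$th normal tail in $p^\pm$ is
$\Phi(-A_j)\{1+O(\epsilon_m)\}$. Otherwise this tail and $\Phi(-A_j)$ are both at
most $m^{-2}$. Hence
\[
mp^\pm=\Lambda\{1+O(\epsilon_m)\}+O(1/m).
\]
The first assertion follows because $|(1-p)^m-e^{-mp}|\le1/m$ for $p\in[0,1]$ and
$\Lambda e^{-\Lambda/2}\le1$. Next,
\[
\Pp(N\ne N^0)\le m(p^+-p^-)+C/m\le C(1+\Lambda)\epsilon_m ,
\]
and a binomial law with parameters $(m,p)$ is within $p$ of
$\mathrm{Poisson}(mp)$ in total variation \citep{bh84}. This proves the second
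assertion. The last one follows from
$\Lambda\asymp m\,e^{-A_*^2/2}/(1+A_*)$, where $A_*=\min_jA_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}}

\begin{proof}
Choose $\beta>0$ such that $\limsup_m\eta_\varepsilon<1-\beta$ for every
$\varepsilon$. Fix a small $\varepsilon$, and take $s\in\mathcal S$ with
$\Delta(s)=\varepsilon$. For large $m$ we have $h(s)\le1-\beta$, and
\eqref{eq:standing} holds. We apply Lemmas~\ref{lem:res} and \ref{lem:mean} with
$t=\log m$. The statements below hold with probability tending to one, and the
constants $C_0$ do not depend on $\varepsilon$. Write $R=R(\lambda)$.

Since $\one\one^\top\preceq2\bar sD_s^{-1}$, we have
$L_0\succeq\beta D_s^{-1}\succeq(\beta/2)I$, and so
$L(\lambda)\succeq(\beta/4)I$. Thus $\lambda I-K$ is positive definite, and the
upper left block of its inverse is $L(\lambda)^{-1}$. The spectral decomposition
of $K$ gives
\begin{equation}\label{eq:sub}
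\frac{\|a\|^2}{\|a\|^2+\|b\|^2}\le\frac4\beta(\lambda-\|K\|)
\le\frac4\beta(\lambda-\|Y\|^2)=\frac4{\beta\|R\|}.
\end{equation}

We claim that $1+\|R\|\ge\varepsilon^{-1/2}/C_0$. If $\|\Sigma(s)\|=1-\varepsilon$,
apply Lemma~\ref{lem:res} to a leading unit eigenvector $y$ of $T$. This gives
$1/\varepsilon=y^\top Q(\lambda)y+o(1)\le C_0(1+\|R\|)$. Otherwise
$\|B\|=1-\varepsilon$, and $B$ has a leading unit eigenvector $w\ge0$. By
Lemma~\ref{lem:mean},
\[
V_j^2\ge\sum_k\tau_{jk}s_k^2(1+V_k^2)-o(1).
\]
Multiplying by $w_js_j$ and summing over $j$, we get
\[
\varepsilon\sum_jw_js_jV_j^2\ge(1-\varepsilon)\langle w,s\rangle-o(1).
\]
The number $\langle w,s\rangle$ stays away from zero as $m\to\infty$, because
$1-\varepsilon=w^\top Bw\le C\langle w,s\rangle^2$. Hence
$\max_jV_j^2\ge(1-\varepsilon)/\varepsilon-o(1)$. On the other hand,
$V_j\le C_0(1+\|R\|)$ by \eqref{eq:row}. This proves the claim.

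As $\varepsilon$ is arbitrary, \eqref{eq:sub} shows that $\|a\|/\|b\|\to0$ in
probability. For the class $j$ with the larger $\|b_j\|$, we then have
$a_j/\|b_j\|\to0$. By \eqref{eq:rep} and the Glivenko--Cantelli theorem, the
fraction $N_j/m_j$ for this class tends to $1/2$ in probability. The last assertion
follows from $m_j/m\to1/2$.
\end{proof}

\end{document}
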